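\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\intercal}
\newcommand{\Lfull}{\widehat{\mathcal L}^{\mathrm{full}}_\lambda}
\newcommand{\Llora}{\widehat{\mathcal L}^{\mathrm{lora}}_\lambda}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{LoRA Finds a Global Minimum or Fails Loudly\\
(And the Proof Is Elementary)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank adaptation (LoRA) fine-tunes a model by solving a nonconvex factored problem. Kim, Kim, and Ryu proved that, under restricted strong convexity and smoothness, a second-order stationary point of this problem is either globally optimal or has maximal rank and lies far from the optimum. Their proof uses two matrix decomposition lemmas, the subdifferential of the nuclear norm, a nonsmooth optimality condition, and the Eckart--Young--Mirsky theorem. We prove the same theorem, with the same assumptions and constants, without these tools. We bound the gradient on one pair of unit vectors and sum the bound over the singular pairs of the minimizer. The proof covers every weight decay $\lambda\ge0$ and extends in a few lines to several weight matrices and to approximately low-rank minimizers.
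\end{abstract}

\section{Introduction}

LoRA \citep{hu} adapts a pre-trained weight matrix $W_0\in\R^{m\times n}$ to a new task by replacing it with
\[
W_0+X,\qquad X=AB\T,\qquad A\in\R^{m\times r},\quad B\in\R^{n\times r},
\]
and training only $A$ and $B$. The factorization can create local minima that full fine-tuning does not have. The main theorem of \citet{kkr} describes them. If the loss is well conditioned, there are none near the minimizer. Otherwise each one uses all $r$ available ranks and obeys an explicit lower bound on its distance from the minimizer. They call this \emph{failing loudly}.

Their proof brings the factors and the gradient into a common normal form, corrects the gradient by a subgradient of the nuclear norm, and identifies the best low-rank approximation of an auxiliary matrix. In this work, we show that these constructions can be dropped.

\paragraph{Contribution.}
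We give a short, self-contained proof of Theorem~1 of \citet{kkr} at full strength. It rests on one scalar inequality. If $G$ is the gradient of the unregularized loss at a second-order stationary point $X$, then all unit vectors $p,q$ satisfy
\[
-p\T Gq-\lambda\;\le\;\beta\,\sigma_r(X)\cdot
\operatorname{dist}(p,\range X)\cdot\operatorname{dist}(q,\range X\T),
\]
where $\lambda$ is the weight decay and $\beta$ is the smoothness constant. We sum this over the singular pairs $(p,q)$ of the minimizer, weighted by its singular values. Restricted strong convexity bounds the left side from below, and $2xy\le x^2+y^2$ bounds the right side from above. Beyond calculus and the singular value decomposition (SVD), \textbf{the proof uses only the triangle, Cauchy--Schwarz, and Bessel inequalities.}

\subsection{Prior works}

\paragraph{The LoRA landscape.}
\citet{jang} rule out spurious local minima for a linearized network, and \citet{kkr} remove the linearization. More recently, \citet{bzhang} give a rank condition for global optimality under a restricted isometry assumption adapted to LoRA, and \citet{nguyen} study the effect of finite-rank bottlenecks. The only earlier proof we know of the full dichotomy, including the distance bound, is that of \citet{kkr}.

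\paragraph{Low-rank optimization.}
The factored approach goes back to \citet{bm}. \citet{hlb} show that second-order stationary points of the factored problem are fixed points of projected gradient descent, and deduce global optimality guarantees for condition numbers below $2$. For nuclear norm regularization, \citet{opy} and \citet{mz} find the sharp, larger threshold below which spurious points do not exist, under curvature bounds of restricted isometry type. The theorem considered here assumes strong convexity only about the minimizer, and it also describes the spurious points at arbitrary condition numbers.

\subsection{Notation and preliminaries}

\paragraph{Matrix notation.}
We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Singular values are listed in decreasing order, with $\sigma_i(X)=0$ for $i>\rank X$. We write $\Pi_{\rank\le k}(X)$ for a matrix of rank at most $k$ nearest to $X$ in Frobenius norm. Since the truncated SVD is one candidate,
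\begin{equation}\label{eq:proj}
\|X-\Pi_{\rank\le k}(X)\|_F^2\le\sum_{i>k}\sigma_i(X)^2 .
\end{equation}

\paragraph{Fine-tuning losses.}
Let $f\colon\R^{m\times n}\to\R$ be the empirical risk as a function of the update. It may be any twice-differentiable function. For $\lambda\ge0$, the full and LoRA objectives are
\[
\Lfull(X)=f(X)+\lambda\|X\|_*,\qquad
\Llora(A,B)=f(AB\T)+\frac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big).
\]

\paragraph{Second-order stationary points.}
A \emph{second-order stationary point (SOSP)} has zero gradient and positive semidefinite Hessian. Let $(A,B)$ be an SOSP of $\Llora$, and put $X=AB\T$, $G=\nabla f(X)$, and $H[Y]=\nabla^2f(X)[Y,Y]$. The gradient condition is
\begin{equation}\label{eq:first}
GB=-\lambda A,\qquad G\T A=-\lambda B,
\end{equation}
and multiplying on the right by $A\T$ and $B\T$, respectively, gives
\begin{equation}\label{eq:gram}
\lambda AA\T=-GX\T,\qquad \lambda BB\T=-G\T X.
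\end{equation}
For unit vectors $p\in\R^m$, $q\in\R^n$ and any $a,b\in\R^r$, the Hessian condition in the direction $(pa\T,qb\T)$ is
\begin{equation}\label{eq:second}
-2(a\T b)\,p\T Gq\;\le\;\lambda\big(|a|^2+|b|^2\big)+H\big[p(Ba)\T+(Ab)q\T\big].
\end{equation}

\section{Main assumptions}\label{sec:assumptions}

The assumptions are those of \citet{kkr}.

\subsection{A low-rank minimizer}\label{sec:lowrank}

The objective $\Lfull$ has a global minimizer $X_\star$ of rank $r_\star$, and the LoRA rank satisfies $r\ge r_\star$.

\subsection{Restricted strong convexity and smoothness}\label{sec:rsc}

There are constants $\alpha>0$, $\beta<\infty$, and $D$ such that every $X$ with $\rank X\le r$ and $\|X-X_\star\|_F\le D$ satisfies
\begin{align}
\langle\nabla f(X)-\nabla f(X_\star),\,X-X_\star\rangle&\ge\alpha\|X-X_\star\|_F^2,
\tag{RSC}\label{eq:rsc}\\
\nabla^2f(X)[UX+XV,\,UX+XV]&\le\beta\|UX+XV\|_F^2.
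\tag{RSM}\label{eq:rsm}
\end{align}
Here $U\in\R^{m\times m}$ and $V\in\R^{n\times n}$ range over the rank-one matrices of unit Frobenius norm.

\section{Spurious stationary points of LoRA}

Section~\ref{sec:main} states and proves the theorem for one weight matrix. Sections~\ref{sec:multi} and~\ref{sec:approx} carry the proof over to several matrices and to approximately low-rank minimizers.

\subsection{Every SOSP near the minimizer is optimal or fails loudly}\label{sec:main}

\begin{theorem}[\citealp{kkr}, Theorem 1]\label{thm:main}
Let $\lambda\ge0$, and let the assumptions of Section~\ref{sec:assumptions} hold. Let $(A,B)$ be an SOSP of $\Llora$ whose product $X=AB\T$ satisfies $\|X-X_\star\|_F\le D$, and write $\sigma_i=\sigma_i(X)$.
\begin{enumerate}
\item In the special regime $2\alpha>\beta$, the matrix $X$ minimizes $\Lfull$ globally.
\item In the generic regime $2\alpha\le\beta$, either $X$ minimizes $\Lfull$ globally, or
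\[
\rank X=r,\qquad \sigma_r\ge\frac{2\alpha}{\beta}\sigma_{r_\star},\qquad
\|X-X_\star\|_F^2\ge
\frac{\|X-\Pi_{\rank\le r_\star}(X)\|_F^2}{1-\frac{2\alpha\sigma_{r_\star}}{\beta\sigma_r}} .
\]
\end{enumerate}
\end{theorem}

We prove both parts at once by showing that if $X\ne X_\star$, then $\beta>0$, $\rank X=r$, and
\begin{equation}\label{eq:goal}
(1-\theta)\,\|X-X_\star\|_F^2\;\ge\;\sum_{i>r_\star}\sigma_i^2,
\qquad\text{where}\quad \theta=\frac{2\alpha\sigma_{r_\star}}{\beta\sigma_r}.
\end{equation}
When $r=r_\star$ and $2\alpha=\beta$, the quotient in the theorem is $0/0$, as it is in the original statement. In that case the bound is read with its denominator cleared.

\paragraph{Relation to prior work.}
The theorem and inequality \eqref{eq:goal} are due to \citet{kkr}. Table~\ref{tab:compare} shows what becomes of each tool in their proof. The Hessian test directions in Step~1 below come from \citet{hlb}, who credit the kernel-vector argument to \citet{bbjn}. \citet{kkr} use such directions too. Their rank-deficient case relies on $A\T A=B\T B$, which can fail for $\lambda=0$, so we keep the scaling argument of \citet{hlb} there. The bound $\|AB\T\|_*\le\|A\|_F\|B\|_F$ in Step~2 is standard \citep[cf.][Lemma~5.1]{rfp}. Step~3 proves an Eckart--Young inequality with a remainder term, and \citet{rzhang} uses a related regularized inequality for positive semidefinite matrices. The last estimate of that step is a case of the maximum principle of \citet{fan}. Each of these facts is proved below where it is used. What we add is the reduction to the scalar bound \eqref{eq:key} and the termwise estimate \eqref{eq:term}.

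\begin{table}[ht]
\centering\small
\caption{The tools of the original proof and their replacements.}\label{tab:compare}
\medskip
\begin{tabular}{p{0.55\linewidth}p{0.37\linewidth}}
\toprule
\citet{kkr} & This proof\\
\midrule
Balanced factors and their normal form (Lemma B.1) & Not needed\\
Simultaneous SVD of $X$ and $\nabla f(X)$ (Lemma B.2) & Two cross terms vanish\\
Formula for $\partial\|\cdot\|_*$ and choice of a subgradient & Cauchy--Schwarz in $\R^2$\\
Nonsmooth optimality and subgradient monotonicity & Triangle inequality on a segment\\
Eckart--Young--Mirsky for a perturbation of $X$ & $2xy\le x^2+y^2$ and Bessel\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Take compact SVDs $X=\sum_i\sigma_iu_iv_i\T$ and $X_\star=\sum_js_jp_jq_j\T$, and put $E=X-X_\star$. Let $P$ and $Q$ be the orthogonal projections onto $\ker X\T$ and $\ker X$.

\paragraph{Step 1: One pair of vectors.}
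We claim that all unit vectors $p,q$ satisfy
\begin{equation}\label{eq:key}
-p\T Gq\le\lambda+\beta\sigma_r\,|Pp|\,|Qq| .
\end{equation}

Suppose $\rank X<r$, so that $\sigma_r=0$. Then $A$ or $B$ has a unit null vector $w$, and by symmetry we may assume $Aw=0$. With $a=tw$ and $b=w$, \eqref{eq:second} reads
\[
-2t\,p\T Gq\le\lambda(t^2+1)+t^2H[p(Bw)\T].
\]
If $\lambda>0$, then $Bw=0$ by \eqref{eq:first}, and we take $t=1$. If $\lambda=0$, we divide by $t$ and let $t\downarrow0$. Either way \eqref{eq:key} follows.

Suppose $\rank X=r$, so that $\range X=\range A$ and $\range X\T=\range B$. By \eqref{eq:first} we have $G\T GB=\lambda^2B$, so $|Gy|=\lambda|y|$ for $y\in\range X\T$. Consider first unit vectors $p\in\ker X\T$ and $q\in\ker X$, and take $a=A\T u_r$ and $b=B\T v_r$. Then $a\T b=\sigma_r$, and \eqref{eq:gram} gives
\[
\lambda|a|^2=\lambda|b|^2=-\sigma_r\,u_r\T Gv_r\le\lambda\sigma_r .
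\]
The argument of $H$ in \eqref{eq:second} is $(pu_r\T)X+X(v_rq\T)=\sigma_r(pv_r\T+u_rq\T)$, which has squared norm $2\sigma_r^2$. Hence \eqref{eq:second} and \eqref{eq:rsm} give $-p\T Gq\le\lambda+\beta\sigma_r$.

For general unit vectors, write $p=p'+Pp$ and $q=q'+Qq$. By \eqref{eq:first}, $Gq'\in\range X$ and $G\T p'\in\range X\T$, so the two cross terms of $p\T Gq$ vanish. Thus
\[
-p\T Gq\le\lambda|p'||q'|+(\lambda+\beta\sigma_r)|Pp||Qq| .
\]
Since $|p'||q'|+|Pp||Qq|\le1$ by Cauchy--Schwarz, \eqref{eq:key} follows.

\paragraph{Step 2: Sum over the singular pairs of $X_\star$.}
For $0<t\le1$, minimality of $X_\star$ and the triangle inequality give
\[
0\le f(X_\star+tE)-f(X_\star)+t\lambda\big(\|X\|_*-\|X_\star\|_*\big).
\]
Dividing by $t$ and letting $t\downarrow0$, we get $-\langle\nabla f(X_\star),E\rangle\le\lambda\|X\|_*-\lambda\|X_\star\|_*$. Taking traces in \eqref{eq:gram} shows that
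\[
\lambda\|X\|_*=\lambda\sum_i(A\T u_i)\T(B\T v_i)\le\lambda\|A\|_F\|B\|_F=-\langle G,X\rangle .
\]
Insert these two bounds into \eqref{eq:rsc}, and then apply \eqref{eq:key}:
\begin{equation}\label{eq:sum}
\alpha\|E\|_F^2\le-\langle G,X_\star\rangle-\lambda\|X_\star\|_*
=\sum_js_j\big(-p_j\T Gq_j-\lambda\big)
\le\beta\sigma_r\sum_js_j|Pp_j||Qq_j| .
\end{equation}
If $E=0$, then $X$ is a global minimizer and we are done. Assume $E\neq0$. Then the right side of \eqref{eq:sum} is positive, so $\beta>0$, $\rank X=r$, and $r_\star\ge1$.

\paragraph{Step 3: Bound each term.}
Let $M=XX\T+\sigma_{r_\star}^2P$. Since $QX\T=0$, we have $s_j|Qq_j|\le|X\T p_j-s_jq_j|$. Therefore
\begin{equation}\label{eq:term}
2\sigma_{r_\star}s_j|Pp_j||Qq_j|
\le\sigma_{r_\star}^2|Pp_j|^2+|X\T p_j-s_jq_j|^2
=p_j\T Mp_j+\big(s_j^2-2s_j\,p_j\T Xq_j\big).
\end{equation}
The terms in parentheses sum to $\|E\|_F^2-\|X\|_F^2$. The matrix $M$ has eigenvalue $\sigma_i^2$ on $u_i$ and $\sigma_{r_\star}^2$ on $\ker X\T$, so
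\[
M\preceq\sigma_{r_\star}^2I+\sum_{i\le r_\star}(\sigma_i^2-\sigma_{r_\star}^2)\,u_iu_i\T .
\]
There are at most $r_\star$ vectors $p_j$, and $\sum_j(u_i\T p_j)^2\le1$ by Bessel's inequality. Hence $\sum_jp_j\T Mp_j\le\sum_{i\le r_\star}\sigma_i^2$. Summing \eqref{eq:term} and comparing with \eqref{eq:sum} gives
\[
\theta\|E\|_F^2\le\sum_{i\le r_\star}\sigma_i^2+\|E\|_F^2-\|X\|_F^2
=\|E\|_F^2-\sum_{i>r_\star}\sigma_i^2 ,
\]
which is \eqref{eq:goal}.

In particular, $2\alpha/\beta\le\theta\le1$. This is impossible in the special regime, which proves part~1. For part~2, $\theta\le1$ is the stated bound on $\sigma_r$, and \eqref{eq:goal} with \eqref{eq:proj} is the distance bound. Its denominator vanishes only if $\theta=1$, and then \eqref{eq:goal} forces $r=r_\star$ and hence $2\alpha=\beta$. \qed

\subsection{Extension to several weight matrices}\label{sec:multi}

Let $f$ now depend on a tuple $\mathbf X=(X^{(1)},\dots,X^{(L)})$, and sum the regularizers in $\Lfull$ and $\Llora$ over the blocks. Let $\mathbf X_\star$ be a global minimizer of $\Lfull$ whose blocks have rank at most $r_\star\le r$. The blockwise form of \eqref{eq:rsc} at $\mathbf X$ is
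\[
\big\langle\nabla_lf(\mathbf X)-\nabla_lf(\mathbf X_\star),\,X^{(l)}-X_\star^{(l)}\big\rangle
\ge\alpha^{(l)}\big\|X^{(l)}-X_\star^{(l)}\big\|_F^2,\qquad \alpha^{(l)}>0.
\]
The blockwise form of \eqref{eq:rsm} uses the diagonal Hessian block $\nabla^2_{l,l}f(\mathbf X)$, the matrix $X^{(l)}$, and a constant $\beta^{(l)}<\infty$.

\begin{theorem}\label{thm:multi}
Let $\lambda\ge0$, and let $\mathbf X$ be the tuple of products at an SOSP of $\Llora$. Suppose the blockwise conditions hold at $\mathbf X$. Then every block with $X^{(l)}\ne X_\star^{(l)}$ has rank $r$ and satisfies \eqref{eq:goal} with $X^{(l)},X_\star^{(l)},\alpha^{(l)},\beta^{(l)}$ in place of $X,X_\star,\alpha,\beta$.
\end{theorem}

This is the blockwise inequality from which \citet{kkr} deduce their Theorem~2. Their statement of that extension also places equality $2\alpha^{(l)}=\beta^{(l)}$ in the special regime. The equality case follows from \eqref{eq:goal} when $r>r_\star$. When $r=r_\star$, the inequality reads $0\ge0$, and we make no claim of optimality.

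\subsection{Extension to minimizers of approximately low rank}\label{sec:approx}

Steps~1 and~2 did not use the rank of $X_\star$ to reach \eqref{eq:sum}, so the assumption of Section~\ref{sec:lowrank} can be relaxed. Let $X_\star$ be a global minimizer of any rank, fix an integer $1\le r_\star\le r$, and put $\eta=\sum_{j>r_\star}\sigma_j(X_\star)$.

\begin{theorem}\label{thm:approx}
Let $\lambda\ge0$ and $\varepsilon>0$, and let the assumptions of Section~\ref{sec:rsc} hold. Suppose that $\eta\le\sqrt r\,\varepsilon$ and $4(\|X_\star\|_2+D)\,\eta\le\varepsilon^3$. If $(A,B)$ is an SOSP of $\Llora$ and $X=AB\T$ satisfies $\varepsilon<\|X-X_\star\|_F\le D$, then $\rank X=r$ and
\[
\sigma_r\ge\frac{\alpha\varepsilon}{2\beta\sqrt r},\qquad
\theta<1+\varepsilon,\qquad
(1-\theta)\|X-X_\star\|_F^2\ge\sum_{i>r_\star}\sigma_i^2-\varepsilon^3 .
\]
In particular, no such SOSP exists when $2\alpha\ge\beta(1+\varepsilon)$.
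\end{theorem}

Theorem~3 of \citet{kkr} assumes that $X_\star$ lies within Frobenius distance $\delta=o(\varepsilon^3)$ of a matrix of rank $r_\star$. Then $\eta\le\sqrt{\min(m,n)}\,\delta$. For fixed $m,n,D$ and bounded $\|X_\star\|_2$, our two conditions therefore hold for all small $\varepsilon$, and Theorem~\ref{thm:approx} gives their conclusions. Appendix~\ref{app} proves both extensions.

\section{Conclusion}

The dichotomy of \citet{kkr} follows from a single scalar inequality at an SOSP, summed over the singular pairs of the minimizer. The argument needs no balancing of the factors and no subdifferential calculus. Because it treats each singular pair separately, small additional singular values of the minimizer contribute only small additional terms. A natural next question is whether the same termwise argument gives useful bounds at approximate SOSPs, which are what training produces in finite time.

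\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:multi}}

Fix $l$. Varying only $(A^{(l)},B^{(l)})$ gives \eqref{eq:first}--\eqref{eq:second} with $G=\nabla_lf(\mathbf X)$ and with $H$ the quadratic form of $\nabla^2_{l,l}f(\mathbf X)$. So Step~1 applies to $X^{(l)}$. In Step~2, move only the $l$th block of $\mathbf X_\star$ toward $X^{(l)}$. This gives
\[
-\big\langle\nabla_lf(\mathbf X_\star),X^{(l)}-X^{(l)}_\star\big\rangle
\le\lambda\|X^{(l)}\|_*-\lambda\|X^{(l)}_\star\|_*,
\]
and blockwise strong convexity then gives \eqref{eq:sum}. Step~3 does not involve $f$ and needs only $\rank X_\star^{(l)}\le r_\star$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}

Inequality \eqref{eq:sum} holds with the sum taken over all singular pairs of $X_\star$, so $\beta>0$ and $\rank X=r$. Bound its terms with $j\le r_\star$ using $s_j|Qq_j|\le|E\T p_j|$, and bound the others by $s_j$. The Cauchy--Schwarz and Bessel inequalities give
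\[
\alpha\|E\|_F^2\le\beta\sigma_r\big(\sqrt{r_\star}\,\|E\|_F+\eta\big)
\le2\beta\sigma_r\sqrt r\,\|E\|_F .
\]
Since $\|E\|_F>\varepsilon$, this proves the first claim.

In Step~3, keep \eqref{eq:term} for $j\le r_\star$. For $j>r_\star$, use instead
\[
2\sigma_{r_\star}s_j|Pp_j||Qq_j|\le2\sigma_1s_j
\le4\sigma_1s_j+\big(s_j^2-2s_j\,p_j\T Xq_j\big).
\]
Summing as before yields
\[
(1-\theta)\|E\|_F^2\ge\sum_{i>r_\star}\sigma_i^2-4\sigma_1\eta .
\]
Since $\sigma_1\le\|X_\star\|_2+D$, the third claim follows. It implies $\theta-1\le\varepsilon^3/\|E\|_F^2<\varepsilon$, which is the second. Finally, $2\alpha/\beta\le\theta<1+\varepsilon$ gives the last assertion. \qed

\end{document}
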